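# A SHORT CONSISTENCY PROOF FOR RANDOMIZED OPTIMIZATION ALGORITHMS UNDER ALMOST ARBITRARY NOISE

Claude

*Autonomous unpublished manuscript*

Abstract — **A short proof is given of Granichin's consistency theorem for simultaneous perturbation stochastic approximation (SPSA), in a corrected form. The loss has a Lipschitz gradient, the mean loss is strongly monotone toward its minimizer, and the square-integrable noise is independent of the current perturbation. The proof measures distance to a small ball, which removes the bias, and uses one explicit positive supermartingale. It needs neither the Robbins–Siegmund theorem nor a Chung-type lemma. The theorem is false as printed. We strengthen its mean-square step-size condition, restrict the growth of the projection sets, and add a variance condition for the unprojected two-measurement algorithms. A counterexample is given for each of these three changes. The printed summability condition on the bias is not needed.**

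Index Terms— **SPSA, randomized algorithm, stochastic approximation, arbitrary noise, consistency, supermartingale.**

## I. Introduction

An SPSA algorithm measures an unknown function near the current estimate, at a point displaced in a random direction. It then multiplies the measurement by a centered function of that direction. Any error that is independent of the direction has no effect on average, even if it is biased or chosen by an opponent.

Theorem 1 of Granichin [1], the main theorem of that paper, asserts mean-square and almost sure consistency for three such algorithms. Our aim is a simpler proof. The statement cannot be proved verbatim, because it fails in three separate ways. We prove it with the three corresponding corrections, listed in Remark 1. The only limit theorem of probability that we use is that a nonnegative supermartingale converges almost surely to a finite limit [2, Ch. 11].

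### A. Preview Example

*Example 1.* Let $f(x)=x^2/2$ and let $\Delta_n$ be independent fair signs. Measure $f$ at $\theta_{n-1}\pm\beta_n\Delta_n$ with the constant errors $\pm1$. With step $\alpha_n=1/n$ and $\beta_n=n^{-b}$, $0<b<1$, the symmetric SPSA recursion is

$$\theta_n=(1-1/n)\theta_{n-1}-n^{b-1}\Delta_n .$$

Thus $n\theta_n=-\sum_{k\le n}k^b\Delta_k$, and $\mathrm E\theta_n^2\sim n^{2b-1}/(2b+1)$. The systematic errors have become a centered sum. Mean-square convergence holds exactly when $b<1/2$, that is, when $\alpha_n/\beta_n^2\to0$. The condition printed in [1] reads here $\alpha_n^2/\beta_n^2\to0$, and it admits every $b<1$.

### B. Earlier Works

The algorithms come from Granichin [3], Polyak and Tsybakov [4], Spall [5], and Chen, Duncan and Pasik-Duncan [6], among others. The proof in [1] bounds the bias and second moment of the gradient estimate, and then splits the bias term by Young's inequality. It finishes with the Robbins–Siegmund theorem [7] and a Chung-type lemma on numerical sequences [8]. It is written out for the one-measurement algorithm only.

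Later treatments follow related routes. Akhavan, Pontil and Tsybakov [9] give clean moment bounds under adversarial noise and obtain rates in expectation. Karandikar and Vidyasagar [10] handle biased gradient estimates through [7]. According to its abstract, [11] applies Polyak's general Lyapunov theory to an algorithm of this kind. Neri, Pischke and Powell [12, Theorem 2.8] give an elementary substitute for [7]. It requires errors with summable expectations, whereas [1] assumes only almost sure summability.

Our proof differs from the standard route in two places.

- We use the distance to a ball around the minimizer. Outside the ball the drift dominates the bias, so there is no bias term to split or to sum.
- We put both the drift and the errors in the exponent of one positive supermartingale. This takes a few lines and replaces [7], whose usual proof needs a normalization, an additive compensator and stopping times.

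Both devices have precedents. Truncated distances and attraction to a set go back to Dvoretzky [13] and Venter [14]. The closest use known to us is by Liu, Xie and Zhang [15], who take the squared distance to an interval, assume a pathwise bound on increments, and then apply [7]. Normalizing by a product goes back to Gladyshev [16], and our supermartingale is a variant of the multiplicative Doob decomposition (see [17, Sec. 2.3]). The moment bounds in Step 1 are standard. Example 2 uses the doubling mechanism by which Lauand and Meyn [18, Proposition 1] show divergence of unprojected one-measurement SPSA.

### C. Contents of This Paper

Section II fixes the model. Section III states the theorem and compares it with [1]. Section IV gives the convergence rate that follows from the same inequality. Section V contains the remaining counterexamples. The proofs of the theorems are in the Appendix.

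## II. Problem Statement and Main Assumptions

At points $x_n\in\mathbb R^d$ of our choice we observe

$$y_n=F(w_n,x_n)+v_n .$$

The random vectors $w_n$ share a law with support $\mathbb W$, and $v_n$ is noise. We seek the minimizer $\theta^\star$ of $f(x)=\mathrm E F(w_1,x)$. As in [1], we assume the following.

**(A.1)** For some $\mu>0$ and all $x$, $\ \langle x-\theta^\star,\nabla f(x)\rangle\ge\mu\|x-\theta^\star\|^2$.

**(A.2)** For each $w\in\mathbb W$, the gradient $\nabla F(w,\cdot)$ is Lipschitz with constant $A$. The functions $F(\cdot,\theta^\star)$ and $\nabla F(\cdot,\theta^\star)$ are bounded on $\mathbb W$.

Throughout, $C$ denotes nonrandom constants independent of $n$, and $t_+=\max(t,0)$. By (A.2), uniformly on $\mathbb W$,

$$|F(w,x)|\le C(1+\|x-\theta^\star\|^2),\qquad \|\nabla F(w,x)\|\le C(1+\|x-\theta^\star\|). \tag{1}$$

In particular, $\nabla f(x)=\mathrm E\nabla F(w_1,x)$.

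## III. Basic Algorithms and Their Convergence

Let $\Delta_n\in\mathbb R^d$ be the random perturbations. Let $\mathcal K_n:\mathbb R^d\to\mathbb R^d$ be kernels that vanish outside a fixed ball and satisfy

$$\mathrm E\,\mathcal K_n(\Delta_n)=0,\qquad \mathrm E\,\mathcal K_n(\Delta_n)\Delta_n^{\mathrm T}=\mathrm I,\qquad \sup_n\mathrm E\|\mathcal K_n(\Delta_n)\|^2<\infty. \tag{2}$$

Let $\Theta_n$ be nonrandom, nonempty, closed convex sets that contain $\theta^\star$ for all large $n$. The choice $\Theta_n=\mathbb R^d$ is allowed. Given positive numbers $\alpha_n,\beta_n$ and a nonrandom $\theta_0$, put $h_n=\alpha_n/\beta_n$ and

$$\theta_n=\mathcal P_{\Theta_n}\big(\theta_{n-1}-h_n\mathcal K_n(\Delta_n)Y_n\big). \tag{3}$$

Here $\mathcal P$ is the Euclidean projection, and $Y_n$ is formed in one of three ways.

- **(I)** $Y_n=y_n$, with $x_n=\theta_{n-1}+\beta_n\Delta_n$.
- **(II)** $Y_n=(y_{2n}-y_{2n-1})/2$, with $x_{2n}=\theta_{n-1}+\beta_n\Delta_n$ and $x_{2n-1}=\theta_{n-1}-\beta_n\Delta_n$.
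- **(III)** $Y_n=y_{2n}-y_{2n-1}$, with $x_{2n}=\theta_{n-1}+\beta_n\Delta_n$ and $x_{2n-1}=\theta_{n-1}$.

Algorithm (5) of [1] is (I). Its algorithms (2) and (3) are (II) and (III) with $\Theta_n=\mathbb R^d$.

For (I) put $\bar v_n=v_n$ and $\bar w_n=w_n$. For (II) and (III) put $\bar v_n=v_{2n}-v_{2n-1}$ and $\bar w_n=(w_{2n},w_{2n-1})$. Write $\mathrm E_{n-1}$ for conditional expectation given $\theta_0,\dots,\theta_{n-1}$, and set $\xi_n=\mathrm E_{n-1}\bar v_n^2$. The independence hypotheses of [1], read as joint independence, imply the following.

**(B)** $\Delta_n$ is independent of $(\theta_0,\dots,\theta_{n-1},\bar w_n,\bar v_n)$, and $\bar w_n$ is independent of $(\theta_0,\dots,\theta_{n-1})$. Also $\mathrm E\bar v_n^2\le\sigma_n^2<\infty$.

Put $d_n=\operatorname{diam}\Theta_n\in[0,\infty]$, with one exception. For (II) and (III) without projection, put $d_n=1$ if the following variance condition holds.

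**(V)** $\mathrm E\big(F(w_{2n},x)-F(w_{2n-1},x)\big)^2\le C(1+\|x-\theta^\star\|^2)$ for all $n$ and $x$.

Finally, let $\delta_n=h_n^2(1+d_n^2+\sigma_n^2)$.

**Theorem 1.** *Assume (A.1), (A.2), (B) and (2), and let $\alpha_n\to0$, $\beta_n\to0$, $\sum_n\alpha_n=\infty$. The following hold for each of (I)–(III).*

*(a) If $\delta_n/\alpha_n\to0$ or $\sum_n\delta_n<\infty$, then $\mathrm E\|\theta_n-\theta^\star\|^2\to0$.*

*(b) Suppose $\sum_nh_n^2(1+\xi_n)<\infty$ almost surely. If $\limsup_n d_n<\infty$ or $h_n^2d_n^2/\alpha_n\to0$, then $\theta_n\to\theta^\star$ almost surely. With no condition on $d_n$, this convergence holds almost surely on the event $\{\sup_n\|\theta_n\|<\infty\}$.*

The proof is in Appendix A.

*Remark 1.* Theorem 1 of [1] claims (a) whenever $\delta_n\to0$. It claims almost sure convergence if, in addition, $\sum\alpha_n\beta_n^2<\infty$ and $\sum h_n^2(1+\xi_n)<\infty$ almost surely. It sets $d_n=1$ for (II) and (III) without assuming (V). We have made three changes, and none can simply be omitted.

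1. The condition $\delta_n\to0$ does not give (a), by Example 1.
2. Without (V), both conclusions fail for unprojected (II), by Example 2.
3. For unbounded $d_n$, the condition $h_nd_n\to0$ does not give almost sure convergence, by Example 3.

The proof in [1] itself uses $\delta_n/\alpha_n\to0$, when it absorbs $h_n^2d_n^2$ into the drift and when it applies the lemma on sequences.

*Remark 2.* Part (b) requires neither $\sum\alpha_n\beta_n^2<\infty$ nor any growth condition on $\sigma_n$. Hence the almost sure claim of [1] holds as printed for bounded diameters, under (V), and in every case along bounded trajectories.

*Remark 3.* Condition (V) holds if $F(w,x)=f(x)$, if $w_{2n}=w_{2n-1}$, or if $F(w,x)-f(x)$ grows at most linearly in $x$, uniformly in $w$. When (V) fails, the theorem still covers (II) and (III) with projection.

## IV. Rate of Convergence

Let $\gamma\ge2$ and let $\ell$ be the integer with $\ell<\gamma\le\ell+1$. We add a smoothness condition and a matching condition on the kernels.

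**(A.3)** At every $\theta$, the function $x\mapsto f(\theta+x)$ differs from its Taylor polynomial of degree $\ell$ by at most $M\|x\|^\gamma$. Moreover, $\mathrm E\,\mathcal K_n(\Delta_n)Q(\Delta_n)=\nabla Q(0)$ for every polynomial $Q$ of degree at most $\ell$.

The product kernels of [1, Sec. IV] have the second property.

**Theorem 2.** *Assume (A.1)–(A.3), (B), (2) and $\sup_n\sigma_n<\infty$. Put $p=(\gamma-1)/\gamma$. Let $\alpha_n=a/n$ with $2\mu a>p$, let $\beta_n=\beta n^{-1/(2\gamma)}$ with $\beta>0$, and suppose $d_n^2n^{-p}\to0$. Then, for each of (I)–(III),*

$$\mathrm E\|\theta_n-\theta^\star\|^2=\mathcal O(n^{-p}).$$

The proof is in Appendix B.

*Remark 4.* This is Theorem 2 of [1] with changes 2 and 3 of Remark 1. Our $a$ corresponds to the product $\alpha\beta$ in the proof given there. Example 2 also contradicts the printed form of that theorem.

## V. Counterexamples

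In both examples $v_n=0$, $\alpha_n=1/n$ and $\beta_n=n^{-1/4}$, so $h_n=n^{-3/4}$. The $\Delta_n$ are independent and uniform on $\{\pm1\}^d$, and $\mathcal K_n(\Delta_n)=\Delta_n$. All hypotheses printed in [1, Theorem 1] hold.

### A. Two Measurements Without Projection

*Example 2.* Let $d=1$ and $F(w,x)=wx^2/2$, with $w$ uniform on $\{0,2\}$. Run (II) without projection from $\theta_0=8$. If $w_{2n}\ne w_{2n-1}$ and $|\theta_{n-1}|\ge8n$, then

$$|\theta_n|\ge\frac{(|\theta_{n-1}|-1)^2}{2n}-|\theta_{n-1}|\ge2|\theta_{n-1}|\ge8(n+1).$$

For independent $w_n$, the first $n$ pairs are all unequal with probability $2^{-n}$. Hence $\mathrm E\theta_n^2\ge2^{-n}4^n\to\infty$. If instead the pairs are independent and $w_{2n-1}=2-w_{2n}$, as [1] permits, then every trajectory diverges.

### B. Rapidly Growing Projection Sets

*Example 3.* Let $d=7$ and $F(w,x)=\|x\|^2/2$. Run (I) with $\Theta_n$ the ball of radius $n^{2/3}$ about $0$, so that $h_nd_n\to0$. Start at a large time $N$ with $\|\theta_N\|=N^{2/3}$; this only shifts the indices. Put $q_n=\min\{1,n^{4/3}\|\theta_n\|^{-4}\}$. We claim that

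$$\mathrm E_{n-1}q_n\le q_{n-1}+n^{-4/3},\qquad n>N. \tag{4}$$

This is clear if $q_{n-1}=1$. Otherwise $(n-1)^{1/3}<\|\theta_{n-1}\|\le(n-1)^{2/3}$, so $t=h_n\|\theta_{n-1}\|/2$ satisfies $t\to0$ and $nt^2\to\infty$ uniformly. With $e=\theta_{n-1}/\|\theta_{n-1}\|$, the point before projection is

$$u=\|\theta_{n-1}\|\big(e-t\Delta_n+\mathcal O(1/n)\big).$$

Now $\|e-t\Delta_n\|^2=1+s$ with $s=-2t\langle e,\Delta_n\rangle+7t^2$, and $(1+s)^{-2}=1-2s+3s^2+\mathcal O(|s|^3)$. For $N$ large this gives

$$\mathrm E_{n-1}\,n^{4/3}\|u\|^{-4}=q_{n-1}\big(1-14t^2+12t^2+\mathcal O(t^3+1/n)\big)\le q_{n-1}.$$

Since $\|\theta_n\|^{-4}\le\|u\|^{-4}+n^{-8/3}$, (4) follows.

Thus $\mathrm Eq_n\le\sum_{k\ge N}k^{-4/3}\le1/2$ for $N$ large. So $\|\theta_n\|>n^{1/3}$ with probability at least $1/2$ for every $n\ge N$, and the estimates do not converge even in probability.

## VI. Conclusion

After the three corrections, both consistency statements and the rate follow from one inequality for the distance to a ball, inequality (7) below. The same argument serves all three algorithms. The examples show that the printed hypotheses are insufficient. We do not claim that ours are the weakest possible.

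## Appendix

Translate so that $\theta^\star=0$. "Large $n$" means beyond a nonrandom index.

### A. Proof of Theorem 1

*Step 1: one expansion for all three algorithms.* Write $\theta=\theta_{n-1}$. Then $Y_n=\phi_n(\beta_n\Delta_n)$, where $\phi_n(x)$ is, respectively,

$$F(w_n,\theta+x)+\bar v_n,$$
$$\tfrac12\big(F(w_{2n},\theta+x)-F(w_{2n-1},\theta-x)+\bar v_n\big),$$
$$F(w_{2n},\theta+x)-F(w_{2n-1},\theta)+\bar v_n .$$

In each case $\nabla\phi_n$ is $A$-Lipschitz and $\mathrm E_{n-1}\nabla\phi_n(0)=\nabla f(\theta)$. Put $G_n=\beta_n^{-1}\mathcal K_n(\Delta_n)Y_n$, so that $\theta_n=\mathcal P_{\Theta_n}(\theta-\alpha_nG_n)$. Since the kernels vanish outside a fixed ball, Taylor's formula gives

$$G_n=\mathcal K_n(\Delta_n)\Big(\beta_n^{-1}\phi_n(0)+\Delta_n^{\mathrm T}\nabla\phi_n(0)+R_n\Big),\qquad |R_n|\le C\beta_n .$$

By (B) we may average over $\Delta_n$ first, holding $\phi_n$ and the past fixed. Then (2) and (1) yield

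$$b_n:=\|\mathrm E_{n-1}G_n-\nabla f(\theta)\|\le C\beta_n, \tag{5}$$

$$\alpha_n^2\,\mathrm E_{n-1}\|G_n\|^2\le Ch_n^2\big(1+\|\theta\|^2+\mathrm E_{n-1}\phi_n(0)^2\big)\le Ch_n^2\big(1+\xi_n+\|\theta\|^4\big). \tag{6}$$

Under (V), the last $\|\theta\|^4$ may be replaced by $\|\theta\|^2$.

*Step 2: distance to a ball.* Fix $r\in[0,1]$. Let $\rho_n=(\|\theta_n\|-r)_+$ be the distance from $\theta_n$ to the ball $\{\|x\|\le r\}$. Write $\rho=\rho_{n-1}$ and $D_n=\min(\rho,d_n)$. We claim that, for large $n$,

$$\mathrm E_{n-1}\rho_n^2\le(1-2\mu\alpha_n+Ch_n^2D_n^2)\rho^2+Ch_n^2(1+\xi_n)+2\alpha_n(b_n-\mu r)_+\,\rho. \tag{7}$$

If $\rho>2\operatorname{diam}\Theta_n$, then $\rho_n\le\|\theta_n\|<\rho/2$, and (7) holds because $\alpha_n\to0$. Otherwise either $\rho\le2D_n$, or (V) holds and $D_n=\min(\rho,1)$. In both cases, since $\|\theta\|\le1+\rho$, (6) gives

$$\alpha_n^2\,\mathrm E_{n-1}\|G_n\|^2\le Ch_n^2(1+\xi_n+D_n^2\rho^2).$$

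Let $e$ be a unit vector with $\theta=\|\theta\|e$. The point $\theta-\rho e$ lies in the ball. Projection onto a convex set containing $0$ does not increase the norm, so it does not increase the distance to the ball. Therefore

$$\rho_n^2\le\|(\theta-\alpha_nG_n)-(\theta-\rho e)\|^2=\rho^2-2\alpha_n\rho\langle e,G_n\rangle+\alpha_n^2\|G_n\|^2 .$$

If $\rho>0$, then $\|\theta\|=\rho+r$, and (A.1) gives $\langle e,\mathrm E_{n-1}G_n\rangle\ge\mu\rho+\mu r-b_n$. This proves (7).

For the rest of the proof let $r>0$. By (5), there is an $N$ such that for $n>N$ inequality (7) holds *and its last term is zero*.

*Step 3: almost sure convergence.* Put

$$c_n=Ch_n^2(1+\xi_n)+(Ch_n^2D_n^2-\mu\alpha_n)_+,\qquad s_n=\frac{\mu\alpha_n\rho_{n-1}^2}{1+\rho_{n-1}^2}.$$

Both are determined by $\theta_0,\dots,\theta_{n-1}$. By (7),

$$\mathrm E_{n-1}(1+\rho_n^2)\le(1+\rho_{n-1}^2)(1-s_n+c_n)\le(1+\rho_{n-1}^2)\exp(c_n-s_n).$$

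Hence

$$Z_n=\frac{1+\rho_n^2}{1+\rho_N^2}\,\exp\sum_{k=N+1}^n(s_k-c_k),\qquad n\ge N,$$

is a positive supermartingale with $Z_N=1$. It has a finite limit almost surely.

On the event $\sum c_n<\infty$, the product of $1+\rho_n^2$ and $\exp\sum_{k=N+1}^ns_k$ therefore has a finite limit. Both factors are at least $1$ and the second is nondecreasing, so both have finite limits. Thus $\rho_n$ converges and $\sum s_n<\infty$. Since $\sum\alpha_n=\infty$, the limit of $\rho_n$ is $0$. So $\limsup\|\theta_n\|\le r$.

In (b), the first term of $c_n$ is summable by hypothesis. The second is summable whenever $D_n$ is bounded, in particular if $\limsup d_n<\infty$ or the trajectory is bounded. It is eventually zero if $h_n^2d_n^2/\alpha_n\to0$. Taking $r=1,\frac12,\frac13,\dots$ proves (b).

*Step 4: mean-square convergence.* Under (a), $m_n=\mathrm E\rho_n^2$ is finite for large $n$. With projection this holds because $\rho_n\le d_n<\infty$, and under (V) it follows by induction from (6). Taking expectations in (7) gives

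$$m_n\le(1-2\mu\alpha_n)m_{n-1}+C\delta_n(1+m_{n-1}).$$

If $\delta_n/\alpha_n\to0$, then $C\delta_n\le\mu\alpha_nr^2$ for large $n$, and so

$$m_n-r^2\le(1-\mu\alpha_n)(m_{n-1}-r^2).$$

Since $\sum\alpha_n=\infty$, we get $\limsup m_n\le r^2$. If instead $\sum\delta_n<\infty$, then Step 3, with the numbers $m_n$ in place of $\rho_n^2$ and $c_n=C\delta_n$, gives $m_n\to0$.

In both cases $\|\theta_n\|^2\le2r^2+2\rho_n^2$ yields $\limsup\mathrm E\|\theta_n\|^2\le4r^2$. As $r$ is arbitrary, (a) follows. ∎

### B. Proof of Theorem 2

Up to a term constant in $x$, the function $\mathrm E_{n-1}\phi_n(x)$ equals $f(\theta+x)$ or $\frac12\big(f(\theta+x)-f(\theta-x)\big)$. By (A.3), it is within $M\|x\|^\gamma$ of a polynomial of degree at most $\ell$ whose gradient at $0$ is $\nabla f(\theta)$. The kernel condition therefore improves (5) to

$$b_n\le C\beta_n^{\gamma-1}\le Cn^{-p/2}.$$

Also $h_n^2\le Cn^{-1-p}$ and $h_n^2d_n^2=o(1/n)$.

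Take $r=0$ in (7) and put $m_n=\mathrm E\|\theta_n\|^2$, which is finite for large $n$ as in Step 4. Fix $q$ with $p<q<2\mu a$. For large $n$,

$$m_n\le\Big(1-\frac{2\mu a-o(1)}n\Big)m_{n-1}+Cn^{-1-p/2}\sqrt{m_{n-1}}+Cn^{-1-p}\le\Big(1-\frac qn\Big)m_{n-1}+C'n^{-1-p}.$$

The second inequality uses $Cn^{-p/2}\sqrt m\le\varepsilon m+C^2n^{-p}/(4\varepsilon)$ with $0<\varepsilon<2\mu a-q$. For large $n$ we also have

$$0\le\Big(1-\frac qn\Big)(n-1)^{-p}\le n^{-p}-\frac{q-p}2\,n^{-1-p}.$$

Choose $L\ge2C'/(q-p)$ so that $m_n\le Ln^{-p}$ at one sufficiently large index. By induction the bound holds at all later indices. ∎
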